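# The long-run size of the deficiency term in bounds on future loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest loss that the a priori semimeasure can suffer, against a computable measure, on continuations of an observed string. The known deficiency bounds contain the prefix complexity $KP(k)$ of the rounded randomness deficiency $k$ of that string. For sufficiently long strings (depending on $k$) we replace this term by a new function $KPI(k)$, which is logarithmic in $KP(k)$ for infinitely many $k$. Our main result is a matching lower bound. For every computable measure without atoms and every $k\ge0$, with probability at least $2^{-k}/(256(k+1)^3)$ the deficiency converges to $k+O(1)$ and the loss converges to $KPI(k)+O(1)$. The constants depend on the measure.

---

Fix an a priori (maximal enumerable) semimeasure $M$ on binary strings and a computable measure $\mu$. We write $KP$ for prefix complexity, $\ell(x)$ for length, $\Lambda$ for the empty string and $\lambda$ for the uniform measure. Logarithms are binary, and every string counts as its own prolongation. For $\mu(x)>0$ put

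$$d_\mu(x)=\log\frac{M(x)}{\mu(x)},\qquad e_\mu(x)=\inf_y d_\mu(y),\qquad L_\mu(x)=\sup_y\log\frac{\mu(y|x)}{M(y|x)}=d_\mu(x)-e_\mu(x),$$

where $y$ ranges over the prolongations of $x$ with $\mu(y)>0$. Thus $d_\mu(x)$ is the randomness deficiency of $x$, and $L_\mu(x)\ge0$ is the worst-case future loss after $x$.

Lemma 2 of [1] states that

$$L_\mu(x)\le KPM(\mu|x)+KP(KPM(\mu|x))+KP(\lceil d_\mu(x)\rceil)+O(1).$$

Here $KPM$ is a conditional complexity whose descriptions must stay valid when the description or the condition is prolonged. Chernov, Hutter and Schmidhuber [2, Theorem 7] removed the middle term for a machine-based version of $KPM$. They credit the bound for the uniform measure to An. Muchnik.

The last term is attained at $\mu=\lambda$ and $x=0^k$, as the proof of [2, Lemma 3] shows. This example concerns a single moment, just after the deficiency has risen to $k$. Novikov's gap between the supremum and the upper limit of the deficiency [4, Theorem 1] also concerns a temporary peak. The lasting failures of prediction found by Hutter and Muchnik [3] occur on a null set, and the *expected* future loss tends to zero almost surely [2]. One could therefore hope that, on almost every sequence, the deficiency term eventually becomes unnecessary.

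We show that it does not, and determine how much of it remains. The ratio $M(\omega_{1:n})/\mu(\omega_{1:n})$ is a supermartingale bounded away from zero, and $e_\mu(\omega_{1:n})$ is nondecreasing. So for $\mu$-almost every $\omega$, the three quantities above have finite limits $d_\mu(\omega)$, $e_\mu(\omega)$, $L_\mu(\omega)$. Theorem 1 bounds $L_\mu(\omega)$ by a function of $d_\mu(\omega)$. Theorem 2 shows, for measures without atoms, that this bound is attained within a constant, with positive probability, at every nonnegative level of deficiency.

The function comes from the following picture. Let $a_k$ be the probability that a randomized algorithm ever prints an integer $\ge k$. The runs that end at level $k$ correspond to the interval between $a_{k+1}$ and $a_k$. To protect these runs against future loss, we name $k$ together with an interval that contains them. We pay for the name, and we gain when the interval is short.

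**Definition 1.** A *tail* is an enumerable nonincreasing function $a:\mathbb Z\to[0,1]$. A *frame* for $a$ at $k$ is a triple $\langle k,\alpha,n\rangle$, with $\alpha$ rational and $n$ an integer, such that

$$\alpha<a_{k+1}\le a_k<\alpha+2^{-n}.$$

Its *cost* is $KP(k,\alpha,n)-n$. Let $KPI_a(k)$ be the infimum of the costs of the frames for $a$ at $k$.

List all tails effectively as $a^1,a^2,\dots$, with $a^1_k=1/(k+1)$ for $k\ge0$. Put $\Omega=\sum_{j\ge1}2^{-j}a^j$. The *interval complexity* of $k$ is $KPI(k)=KPI_\Omega(k)$.

We have $\Omega_k>\Omega_{k+1}$ for all $k$, so the infimum defining $KPI(k)$ is attained. Part (a) of the next lemma shows that the choice of the list affects $KPI$ only by $O(1)$.

**Lemma 1.**

(a) *If the tails $b^j$, $j\in\mathbb Z$, are uniformly enumerable, then $KPI_{b^j}(k)\le KPI(k)+4\log(|j|+1)+O(1)$. The constant depends only on the family.*

(b) *$KPI(k+j)\le KPI(k)+6\log(|j|+1)+O(1)$.*

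(c) *$KPI(k)\le KP(k)+O(1)$ and $\sum_k2^{-KPI(k)}<\infty$.*

*Proof.* (a) Consider a tail $b=\sum_i w_ib^i$, where the $b^i$ are uniformly enumerable tails and the $w_i$ are computable positive rationals. Suppose we are given $j$ and a frame $\langle k,\alpha,n\rangle$ for $b$. By enumeration, find rationals $0\le r_i\le b^i_{k+1}$, almost all zero, with $\sum_i w_ir_i>\alpha$. All the differences $b^i_k-r_i$ are nonnegative, so

$$w_j(b^j_k-r_j)\le b_k-\sum_iw_ir_i<2^{-n}.$$

Put $n'=n-\lceil\log(1/w_j)\rceil-1$. Then $\langle k,\,r_j-2^{-n'-1},\,n'\rangle$ is a frame for $b^j$. Its cost exceeds that of the given frame by at most $KP(j)+\log(1/w_j)+O(1)$.

Applied to the mixture $\Omega$, this gives $KPI_b\le KPI+O(1)$ for every tail $b$. A second application, with $w_j=1/(4j^2+4)$, gives (a).

(b) Apply (a) to $b^j_k=\Omega_{k+j}$. Replacing $k$ by $k+j$ in a triple costs at most $KP(j)+O(1)$.

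(c) The frame $\langle k,-1,-2\rangle$ gives the first claim. For the second, put

$$f(u)=\sum_{\langle k,\alpha,n\rangle:\ \alpha<u<\alpha+2^{-n}}2^{\,n-KP(k,\alpha,n)}.$$

The integral of $f$ is at most $1$, so the effectively open set $\{f>2\}$ does not cover $[0,1]$. The least uncovered point $\tau$ is enumerable by compactness. For the constant tail $\tau$ we have $\sum_k2^{-KPI_\tau(k)}\le f(\tau)\le2$. Now use (a). ∎

**Theorem 1.** *There are a constant $C$ and a function $N:\mathbb Z\to\mathbb N$ with the following property. If $\mu$ is a computable measure, $\mu(x)>0$, $\lceil d_\mu(x)\rceil=k$ and $\ell(x)>N(k)$, then*

$$L_\mu(x)\le KPM(\mu|x)+KPI(k)+C.$$

We do not claim that $N$ is computable.

*Proof.* As in [1], we place a multiple of $2^k\mu$ on all prolongations of strings with deficiency above roughly $k$. We do this only for long strings. The mass needed is then bounded by a difference of two consecutive values of a tail, so a short frame lets us scale it up.

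Let $E$ be the optimal enumerable set of triples $\langle p,z,q\rangle$ that defines $KPM$. The pair $p,z$ determines $q$, and membership in $E$ is preserved when $p$ or $z$ is prolonged. Let $\mu_q$ be the enumerable semimeasure with program $q$.

For an infinite sequence $\pi$, call $z$ *$\pi$-active* if $\langle p,z,q\rangle\in E$ for some prefix $p$ of $\pi$ and some $q$. This $q$ is unique, and it is the same for all prolongations of $z$. For such $z$ put

$$\mu^\pi(z)=\mu_q(z),\qquad \bar\mu^\pi(z)=1-\sum_{\ell(v)=\ell(z),\ v\ne z}\mu_q(v)\ \ge\ \mu^\pi(z).$$

The upper estimate $\bar\mu^\pi$ is borrowed from [1]. Define

$$\Phi_{k,s}(\pi)=\max_Z\sum_{z\in Z}\bigl(M(z)-2^k\bar\mu^\pi(z)\bigr),\qquad \Phi_k=\sup_s\Phi_{k,s},$$

where $Z$ ranges over the prefix-free sets, possibly empty, of $\pi$-active strings of length at most $s$. These functions are uniformly lower semicomputable, take values in $[0,1]$, and are nonincreasing in $k$. Hence $a_k=\int\Phi_k\,d\lambda$ is a tail. The numbers $a_k(s)=\int\Phi_{k,s}\,d\lambda$ are uniformly enumerable and increase to $a_k$.

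Given $\pi,k,s$, let $S$ be the set of $\pi$-active strings $z$ with

$$\ell(z)>s\quad\text{and}\quad M(z)>2^{k+1}\bar\mu^\pi(z).$$

Let $\nu_{\pi ks}(y)$ be the supremum of $\sum_{v\in Y}\mu^\pi(v)$ over the finite prefix-free sets $Y$ whose elements prolong $y$ and have a prefix in $S$. This function is uniformly lower semicomputable and satisfies $\nu_{\pi ks}(y)\ge\nu_{\pi ks}(y0)+\nu_{\pi ks}(y1)$. We claim that

$$2^k\nu_{\pi ks}(\Lambda)\le\Phi_k(\pi)-\Phi_{k+1,s}(\pi).\tag{1}$$

Let $Z$ attain $\Phi_{k+1,s}(\pi)$. Let $R$ consist of the minimal elements of $S$ that have no prefix in $Z$. Since they are longer than $s$, the set $Z\cup R$ is prefix-free. Every element of $S$ has a prefix in $Z\cup R$, so $\nu_{\pi ks}(\Lambda)\le\sum_{z\in Z\cup R}\bar\mu^\pi(z)$. Exhausting $R$ by finite subsets, we obtain

$$\Phi_k(\pi)\ge\sum_{z\in Z\cup R}\bigl(M(z)-2^k\bar\mu^\pi(z)\bigr)\ge\Phi_{k+1,s}(\pi)+2^k\sum_{z\in Z\cup R}\bar\mu^\pi(z).$$

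This proves (1).

For each triple $T=\langle k,\alpha,n\rangle$, search for a number $s=s(T)$ with $a_{k+1}(s)>\alpha$. If none is found, put $\nu_T=0$. Otherwise enumerate

$$\nu_T=2^{k+n}\int\nu_{\pi ks}\,d\lambda(\pi),$$

with the usual correction that keeps it a semimeasure. If $T$ is a frame for $a$, the search succeeds. In that case (1) bounds the value at $\Lambda$ by $2^n(a_k-\alpha)<1$, so no correction occurs. By maximality of $M$,

$$\sum_T2^{-KP(T)}\nu_T=O(M).$$

Now fix $k$. By Lemma 1(a,b) there is a frame $T=\langle k-2,\alpha,n\rangle$ for $a$ of cost at most $KPI(k)+O(1)$. Put $N(k)=s(T)$.

Let $\mu$ and $x$ be as in the statement, and let $p$ be a shortest description of $\mu$ given $x$. For every $\pi$ that begins with $p$ we have $\bar\mu^\pi(x)=\mu(x)$, because $\mu$ is a measure. Also $M(x)>2^{k-1}\mu(x)$. So $x$ lies in the set $S$ for $\pi,\ k-2,\ s(T)$. Every prolongation $y$ of $x$ therefore has $\nu_T(y)\ge2^{k-2+n-\ell(p)}\mu(y)$. It follows that

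$$e_\mu(x)\ge k-\ell(p)-KPI(k)-O(1).$$

Since $d_\mu(x)\le k$, the theorem follows. ∎

For fixed $\mu$, the term $KPM(\mu|x)$ is bounded. Passing to the limit and using Lemma 1(b), we get

$$L_\mu(\omega)\le KPI(\lceil d_\mu(\omega)\rceil)+O(1)\quad\text{for $\mu$-almost all }\omega,\tag{2}$$

with a constant depending on $\mu$.

The lower bound needs two tools. The first turns weights on many small intervals into one cheap frame. For $k\ge0$ put

$$n_k=4+\lceil3\log(k+1)\rceil,\qquad J_k=(\Omega_{k+1},\Omega_k).$$

A *$k$-cell* is a closed dyadic subinterval of $[0,1]$ of length $2^{-n_k}$. Cells of different levels $k$ are treated as different objects. We write $|\cdot|$ for Lebesgue measure on the line.

Fix computable rational approximations $\Omega_{k,s}\to\Omega_k$, nondecreasing in $s$. Approximate each summand of $\Omega$ by functions nonincreasing in $k$, and include $a^1/2$ from the start. Then for $k\ge0$,

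$$\Omega_{k,s}-\Omega_{k+1,s}\ge\frac1{2(k+1)(k+2)}\ge4\cdot2^{-n_k}.\tag{3}$$

**Lemma 2.** *Let $w$ be an enumerable nonnegative function on cells with $\sum_Dw(D)|D|<\infty$. There is a constant $C$ such that, for all integers $k,i\ge0$, if $w(D)\ge2^{-i}$ for every $k$-cell $D\subset J_k$, then $KPI(k)\le i+C$.*

*Proof.* The approximations to $J_k$ move only to the right. We issue a new candidate frame only when they have moved well past the previous one. Little weight is then used twice.

Let $O_{ki}$ be the union of the $k$-cells with $w(D)>2^{-i-1}$. Then

$$\sum_{k,i}2^{-i}|O_{ki}|\le4\sum_Dw(D)|D|<\infty.$$

For each pair $k,i$, write $I_s=(\Omega_{k+1,s},\Omega_{k,s})$ and $r_s=\Omega_{k,s}$. *Mark* stage $s$ if both of the following hold:

1. the part of $O_{ki}$ enumerated by stage $s$ covers at least a third of $I_s$;
2. either no earlier stage is marked, or the latest marked stage $t<s$ satisfies $r_s>r_t+3|I_t|$.

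By (3), only finitely many stages are marked.

Let $t<s$ be consecutive marked stages. The part of $I_s$ to the left of $r_t$ lies in $I_t$. If that part is nonempty, the rest of $I_s$ is longer than $3|I_t|$. Thus at most a quarter of $I_s$ lies to the left of $r_t$, and the rest meets $O_{ki}$ in measure at least $|I_s|/12$. These remaining parts are disjoint from each other and from the first marked interval. Hence

$$\sum_{s\text{ marked}}|I_s|\le12|O_{ki}|.$$

At each marked stage, put $\alpha=\Omega_{k+1,s}-|I_s|$, choose $n$ with $6|I_s|\le2^{-n}<12|I_s|$, and add weight $2^{-i-n}$ to the triple $\langle k,\alpha,n\rangle$. The total weight, over all $k$ and $i$, is finite. By the coding theorem, each such triple has $KP(k,\alpha,n)-n\le i+O(1)$.

Suppose now that $k,i$ satisfy the hypothesis. By (3), the $k$-cells inside $J_k$ cover at least half of it. For all large $s$ they have been enumerated and lie inside $I_s$, so condition 1 holds. There is therefore a last marked stage $t$, and $\Omega_k\le r_t+3|I_t|$. The triple issued at stage $t$ is a frame for $\Omega$ at $k$. ∎

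The second tool is a test of $M$. For a finite prefix-free set $Z$, put $\lambda(Z)=\sum_{z\in Z}\lambda(z)$. To *refine* a string is to replace it by all its prolongations of some greater length. Call $x$ *$\theta$-safe* if $M(y)>\theta\lambda(y)$ for every prolongation $y$ of $x$.

**Lemma 3.** *There is an algorithm that takes a rational $\theta>0$ and a finite prefix-free set $Z$, with $\lambda(Z)$ a power of two, and repeatedly refines strings of $Z$ so that the following hold.*

(a) *If it stops, the resulting set $Z'$ satisfies $\sum_{z\in Z'}M(z1)\ge\theta\lambda(Z)/32$.*

(b) *If it never stops, there is a set of sequences of uniform measure at least $\lambda(Z)/4$, each of which has no $\theta$-safe prefix and has infinitely many prefixes occurring in the successive refinements.*

*Proof.* Most strings keep growing, but at each step we put a small fraction of them to rest. Whenever $M$ covers some resting strings, we put four times their measure to rest, up to normalization. If $M$ eventually protected a large part of the growing strings, this feedback could never die out.

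Let $R_0=Z$ and $A_0=0$. Step $t\ge1$ goes as follows. Among the strings $z$ put to rest earlier, take those for which $t$ steps of the enumeration of $M$ verify $M(z1)>\theta\lambda(z1)$. Let $A_t$ be their total measure divided by $\lambda(Z)$. If $A_t\ge1/16$, stop. Then (a) holds, since $\lambda(z1)=\lambda(z)/2$.

Otherwise put

$$\varepsilon_t=2^{-t-2}+4(A_t-A_{t-1}).$$

This is a dyadic rational in $(0,1/2)$. Refine each string of $R_{t-1}$ far enough to put exactly the fraction $\varepsilon_t$ of its prolongations to rest. The other prolongations form $R_t$. Resting strings remain in the set and are not refined further.

Suppose the algorithm never stops, and let $A=\lim A_t\le1/16$. Then $\sum_t\varepsilon_t\le1/2$. So the set $P$ of sequences with a prefix in every $R_t$ has measure at least $\lambda(Z)/2$. Let $P'$ consist of the sequences in $P$ that have a $\theta$-safe prefix. It suffices to show that $\lambda(P')\le\lambda(Z)/4$.

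Assume the contrary. Safety passes to prolongations, and the strings of $R_t$ have length at least $t$. Hence there is $t_0$ such that, for all $t\ge t_0$, the safe strings of $R_t$ have measure at least $\lambda(Z)/4$. Each step $t>t_0$ then puts to rest safe strings of measure at least $\varepsilon_t\lambda(Z)/4$. All of them are eventually counted in $A$, and none is counted in $A_{t_0}$. Therefore

$$A-A_{t_0}\ge\frac14\sum_{t>t_0}\varepsilon_t=2^{-t_0-4}+A-A_{t_0},$$

a contradiction. ∎

**Theorem 2.** *Let $\mu$ be a computable measure without atoms. There is a constant $C$, depending on $\mu$, such that for every integer $k\ge0$,*

$$\mu\bigl\{\omega:\ |d_\mu(\omega)-k|\le C\ \text{ and }\ |L_\mu(\omega)-KPI(k)|\le C\bigr\}\ \ge\ \frac{2^{-k}}{256\,(k+1)^3}.$$

*Proof.* We build a semimeasure whose mass climbs through the densities $1,2,4,\dots$ on a schedule given by $\Omega$. While mass waits at density $2^k$, we run the test of Lemma 3 on it. If a test never stops, we get the required sequences. If it stops, $M$ has committed mass to certain strings $z1$. We later climb through $z0$, so $M$ cannot use that mass again. Lemma 2 converts these commitments into a bound on $KPI(k)$. We treat $\lambda$ first and pass to $\mu$ at the end.

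A *packet of level $k$* is a finite prefix-free set $Z$ with $\lambda(Z)=2^{-k-n_k-1}$. Each $z\in Z$ carries mass $2^k\lambda(z)$. Packets of level $k$ are held by $k$-cells and by *testers* $(k,i)$, where $0\le i\le k$.

Each $0$-cell and each tester starts with a packet consisting of one string. The total mass of these packets is at most

$$\frac12+\sum_{k\ge0}\frac{k+1}{32(k+1)^3}<1,$$

and their total measure is no larger. By the Kraft–Chaitin theorem, the initial strings can be chosen effectively and pairwise incomparable. Every cell $D$ also has a label $w(D)$, initially zero. We introduce the testers one at a time and dovetail two kinds of action.

*Promotion.* Suppose a $k$-cell $D$ holds a packet $Z$, and its left endpoint is found to be less than $\Omega_{k+1}$. For each string $v$ of length $n_{k+1}-n_k$, form the packet $\{z0v:z\in Z\}$ of level $k+1$. Give these packets to the $(k+1)$-cells inside $D$, one to each. The cell $D$ never holds a packet again.

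*Testing.* Tester $(k,i)$ runs Lemma 3 on its packet with $\theta=2^{k-i}$. If the test stops, the tester waits for a $k$-cell $D$ that holds a packet and has $w(D)<2^{-i}$. It exchanges packets with $D$, sets $w(D)=2^{-i}$, and starts a new test on the packet it received.

The strings in all current packets remain pairwise incomparable. Refinement and promotion preserve mass and move it only to prolongations. So the mass carried by the current prolongations of a string $x$ never decreases. Its limit $\nu(x)$ is an enumerable semimeasure. Since $\nu=O(M)$,

$$d_\lambda(z)\ge k-O(1)\quad\text{whenever $z$ occurs in a packet of level }k.\tag{4}$$

Next we bound the labels. A label changes only finitely often. For a cell $D$ with positive final label, let $Z_D$ be the last packet it receives. Lemma 3(a) gives

$$\sum_{z\in Z_D}M(z1)\ge w(D)|D|/64.$$

The strings $z1$, taken over all such $D$ and all $z\in Z_D$, are pairwise incomparable. Within one packet this is clear. Let $z\in Z_D$ and $z'\in Z_{D'}$, where $D'$ receives its last packet later than $D$ does. If $D$ still holds $Z_D$ at that moment, then $z$ and $z'$ are incomparable. Otherwise $Z_D$ has been promoted, and $z'$ either prolongs $z0$ or is incomparable with $z$. In each case $z1$ and $z'1$ are incomparable. Consequently

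$$\sum_Dw(D)|D|\le64,$$

and Lemma 2 applies to the final labels.

Choose an integer $C_0$, larger than the constant of Lemma 2, such that $KPI(k)\le k+C_0$ for all $k\ge0$. Fix $k\ge0$ with $KPI(k)\ge C_0$ and put $i=KPI(k)-C_0$. Then $0\le i\le k$. By Lemma 2, some $k$-cell $D\subset J_k$ has final label less than $2^{-i}$.

For $j<k$, the left endpoint of the $j$-cell containing $D$ is less than $\Omega_k\le\Omega_{j+1}$. So all these cells are promoted, and $D$ receives a packet. The left endpoint of $D$ exceeds $\Omega_{k+1}$, so $D$ is never promoted. Hence tester $(k,i)$ cannot wait forever. It also makes at most $2^{n_k}$ exchanges, since it exchanges with each cell at most once. Therefore one of its tests never stops.

By Lemma 3(b) and (4), there is a set $G_k$ with

$$\lambda(G_k)\ge2^{-k-n_k-3}\ge\frac{2^{-k}}{256(k+1)^3}$$

on which

$$d_\lambda(\omega)\ge k-O(1),\qquad e_\lambda(\omega)\le k-KPI(k)+O(1).\tag{5}$$

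We now pass to $\mu$. Assign to each string $x$ a closed interval $U_x$ of length $\mu(x)$, where $U_\Lambda=[0,1]$ and $U_x$ is divided into a left part $U_{x0}$ and a right part $U_{x1}$. Define the intervals $V_z$ in the same way from $\lambda$. Since $\mu$ has no atoms, $\max_{\ell(x)=n}\mu(x)\to0$. Let $F(\omega)$ be the common point of the intervals $U_{\omega_{1:n}}$, identified with its binary expansion. Then $F$ maps $\mu$ to $\lambda$. We discard the null set on which $F(\omega)$ is an endpoint of some $U_x$ or $V_z$.

Define

$$M'(x)=\sup\Bigl\{\sum_{z\in Z}M(z):\ V_z\subset\operatorname{int}U_x\text{ for all }z\in Z\Bigr\},$$

$$M''(z)=\sup\Bigl\{\sum_{x\in X}M(x):\ U_x\subset\operatorname{int}V_z\text{ for all }x\in X\Bigr\},$$

where $Z$ and $X$ are finite and prefix-free. Both are enumerable semimeasures, so both are $O(M)$.

By Fatou's lemma, $M(z)\ge\int_{V_z}2^{d_\lambda}d\lambda$. Exhausting $\operatorname{int}U_x$ by dyadic intervals gives $M'(x)\ge\int_{U_x}2^{d_\lambda}d\lambda$. Thus $M'(x)/\mu(x)$ is at least the conditional $\mu$-expectation of $2^{d_\lambda(F(\omega))}$ given the prefix $x$. Lévy's convergence theorem yields

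$$d_\mu(\omega)\ge d_\lambda(F(\omega))-O(1)\quad\text{almost surely.}$$

Given a prefix $x$ of $\omega$, choose a prefix $z$ of $F(\omega)$ with $V_z\subset U_x$. Let $z'$ prolong $z$. Consider the prolongations $y$ of $x$ of length $n$ with $U_y\subset\operatorname{int}V_{z'}$. Their total $\mu$-measure tends to $\lambda(z')$ as $n\to\infty$. Hence $M''(z')\ge2^{e_\mu(x)}\lambda(z')$. Since $z'$ and $x$ were arbitrary,

$$e_\mu(\omega)\le e_\lambda(F(\omega))+O(1).$$

So (5) holds with $\mu$ in place of $\lambda$ almost everywhere on $F^{-1}(G_k)$, a set of $\mu$-measure $\lambda(G_k)$. For such $\omega$ put $j=\lceil d_\mu(\omega)\rceil-k$, so that $j\ge-O(1)$. Combining (5), (2) and Lemma 1(b), we have almost surely

$$j+KPI(k)-O(1)\le L_\mu(\omega)\le KPI(k)+6\log(|j|+1)+O(1).$$

This forces $j=O(1)$ and $L_\mu(\omega)=KPI(k)+O(1)$.

By Lemma 1(c), only finitely many $k$ have $KPI(k)<C_0$. Enlarging $C$ covers them, because $d_\mu(\omega)$ and $L_\mu(\omega)$ are almost surely finite. ∎

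The enumerability of $M$ is essential here; dominance alone would not force this loss. Fix $\mu$, take a measure above $M$, and write it as $f\mu+\sigma$ with $\sigma$ singular. By the Vitali–Carathéodory theorem there is an integrable lower semicontinuous $g\ge f+1$. Put $\xi=g\mu+\sigma$. For almost every $\omega$, the ratio $\xi(\omega_{1:n})/\mu(\omega_{1:n})$ tends to $g(\omega)$. By lower semicontinuity, so does its infimum over prolongations. Hence $\xi$, once normalized, dominates $M$, and its worst-case future loss against $\mu$ tends to zero almost surely.

It remains to compare $KPI$ with $KP$. By Lemma 1(c), $KPI(k)\ge\log k$ on a set of positive integers of density one. On that set the two functions differ by $O(\log\log k)$. For particular $k$ they can be far apart, and it matters whether $k$ is approximated from below or from above. Complexities based on such approximations are studied in [5].

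**Lemma 4.** *For $j\ge1$, let $k_j^-$ and $k_j^+$ be the least and the greatest integer in $[2^j,2^{j+1})$ whose prefix complexity is at least $j$. Then*

$$KPI(k_j^-)\ge j-4\log j-O(1),\qquad KPI(k_j^+)\le2\log j+O(1).$$

*Proof.* Such integers exist by counting. The indicators $b^j$ of $(-\infty,k_j^-]$ are uniformly enumerable tails. A frame for $b^j$ at $k_j^-$ encloses $[0,1]$, so it has $n<0$ and cost at least $j-O(1)$. Lemma 1(a) gives the first inequality.

The number $k_j^+$ is the limit of a computable sequence $k(j,s)$ that is nonincreasing in $s$. At stage $s$, with $k=k(j,s)$, enumerate into $\mathcal D_j$ all $k$-cells inside $(\Omega_{k+1,s},\Omega_{k,s})$. If a smaller value $k'$ is used at a later stage $s'$, then $\Omega_{k'+1,s'}\ge\Omega_{k,s}$. So the cells of $\mathcal D_j$ have disjoint interiors, and their total length is at most $1$. They include every $k_j^+$-cell inside $J_{k_j^+}$. Apply Lemma 2 to $w(D)=\sum_{j:\,D\in\mathcal D_j}j^{-2}$. ∎

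Thus Theorem 1 reduces the deficiency term of [1, 2] to $O(\log KP(k))$ for infinitely many $k$. No such gain is possible with a bound that, like $KP$, is enumerable from above and has bounded increments.

**Corollary 1.** *Let $\mu$ be a computable measure without atoms. Let $h:\mathbb Z\to\mathbb R$ be enumerable from above, with $|h(k+1)-h(k)|$ bounded. Then $L_\mu(\omega)\le h(\lceil d_\mu(\omega)\rceil)+C$ holds almost surely for some constant $C$ if and only if $h(k)\ge KP(k)-O(1)$ for $k\ge0$.*

*Proof.* Sufficiency follows from (2) and Lemma 1(c), since $d_\mu$ is bounded below. Conversely, the bound and Theorem 2 give $h(k)\ge KPI(k)-O(1)$ for $k\ge0$. So $\sum_{k\ge0}2^{-h(k)}<\infty$, and the coding theorem applies. ∎

The same function also gives, level by level, the exact size of a gap that Novikov asked about at the end of [4]. Let $d^E_\mu$ be the logarithm of the maximal lower semicomputable test $t_\mu$ with $\int t_\mu\,d\mu\le1$; see [6].

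**Corollary 2.** *Let $\mu$ be a computable measure without atoms. Almost surely,*

$$L_\mu(\omega)-O(1)\le d_\mu(\omega)-d^E_\mu(\omega)\le KPI(\lceil d_\mu(\omega)\rceil)+O(1),$$

*with constants depending only on $\mu$. In particular, the gap equals $KPI(k)+O(1)$ almost everywhere on the set in Theorem 2.*

*Proof.* The integrals of $t_\mu$ over cylinders form an enumerable semimeasure. By lower semicontinuity of $t_\mu$, we get $e_\mu(\omega)\ge d^E_\mu(\omega)-O(1)$. This is the left inequality.

For the right one, repeat the proof of Theorem 1 with every string active and $\mu^\pi=\bar\mu^\pi=\mu$. For $T=\langle k,\alpha,n\rangle$, let $W_T$ be the set of sequences with a prefix in the set $S$ for $k,\ s(T)$. Leave $W_T$ empty if $s(T)$ is undefined, and admit a cylinder only after verifying that the measure stays below $2^{-k-n}$. By (1), this restriction has no effect when $T$ is a frame.

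The function $\sum_T2^{k+n-KP(T)}\mathbf 1_{W_T}$ is then a test. If $T$ is a frame at $k=\lceil d_\mu(\omega)\rceil-2$, then $\omega\in W_T$. Choose $T$ of cost at most $KPI(k+2)+O(1)$. ∎
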